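# Sharp Limits of Pairwise Penalties in Low-Rank Matrix Completion, and the Cost of Cutting Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise penalties on latent features are meant to improve matrix completion when the rows and columns form subgroups. Ji, Tan, Xu and Chi proved such a gain for a combinatorial estimator. They also gave an algorithm that cuts all cycles of the similarity graphs and then converges to a stationary point. We determine how much of the gain a stationary point can have.

Delete the edges that join different subgroups, and let $K$ be the number of remaining connected components. For a typical $n\times n$ subgroup model of rank $d$, with $s$ samples and noise variance $\sigma^2$, every stationary point has mean squared error at least $\sigma^2d(K-o(n))/s$. This holds simultaneously for all nondecreasing penalties, all tuning parameters, and all graphs below a sharp degree threshold. Under a further condition on the noise, a local minimizer with the MCP penalty attains the bound, including its constant. A variant covers arbitrary penalties. As a consequence, cutting cycles can multiply the best attainable error by $n^{1-o(1)}$, even when 99% of the edges are correct.

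## I. Introduction

Low-rank matrix completion estimates a matrix from a subset of its noisy entries. A common approach fits latent features $X,Y\in\mathbb R^{n\times d}$, with rows $x_i$ and $y_j$, by minimizing
$$f(X,Y)=\tfrac12\|\Psi_\Omega(M-XY^T)\|_F^2+\tfrac\alpha2\big(\|X\|_F^2+\|Y\|_F^2\big),\tag{1}$$
where $\Psi_\Omega$ sets the unobserved entries to zero. Given weighted similarity graphs $\mathcal G_X$ on the rows and $\mathcal G_Y$ on the columns, Ji, Tan, Xu and Chi [1] propose to minimize
$$f(X,Y)+\sum_{\{i,i'\}\in\mathcal G_X}w_{ii'}\,p(\|x_i-x_{i'}\|,\gamma_X)+\sum_{\{j,j'\}\in\mathcal G_Y}u_{jj'}\,p(\|y_j-y_{j'}\|,\gamma_Y).\tag{2}$$
The penalty $p$ may be nonconvex. The quadratic case is graph regularized matrix factorization [2].

Two kinds of guarantee are given in [1]. The first is statistical. With $k$ subgroups on each side and $s$ samples, it gives an error that the authors summarize as $O((kd+n)\log n/s)$. That estimator penalizes the number of subgroups, and it takes the form (2) only when the weights depend on the optimization variable.

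The second guarantee concerns their algorithm, LLFMC. Its Step 1 cuts edges until both graphs are forests. Its Step 2 runs a modified ADMM that converges to a stationary point of the remaining problem. The statistical quality of these stationary points is left open.

### A. Our contributions

Call an edge *right* if its endpoints belong to the same subgroup, and *wrong* otherwise. Call a connected component of the subgraph of right edges a *piece*, and let $K$ be the total number of pieces in the two graphs.

First, we prove that every stationary point of (2) with a nondecreasing penalty has error at least $\sigma^2d(K-o(n))/s$. The graphs, weights, penalty and stationary point may all be chosen by an oracle that sees the data and the truth. A matching upper bound shows that, to first order, wrong edges contribute nothing and right edges matter only through connectivity.

Second, we quantify the cost of Step 1. In our main example, the uncut problem has a local minimizer with error of order $\sigma^2kd/s$. After Step 1, every stationary point has error of order at least $\sigma^2nd/s$, the rate of matrix completion without pairwise penalties.

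Earlier statistical results on such penalties are mostly upper bounds. They cover quadratic penalties [2], stationary points of nonconvex graph denoising [3], and an oracle local minimizer for concave fusion on the complete graph [4], [5]. Our upper bound adapts the argument of [4], [5]. The minimax lower bounds of [6], [7] apply to all estimators and lie far below ours.

Among lower bounds for specific methods, Zhang, Wainwright and Jordan [8] show that separable penalties in sparse regression have *some* bad local minimizer. Dunlap and Mourrat [9] show that unweighted sum-of-norms clustering fails on nearby balls. We know of no earlier lower bound for (2) that covers *all* stationary points.

Counting fused components is familiar from the degrees of freedom of the fused lasso [10]. The difficulty here is that wrong edges exert forces of unknown size, and the factorization lets an arbitrarily ill-conditioned matrix redirect them. We control these forces with the stress energy identity of rigidity theory [11].

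### B. Organization of the paper and notations

Section II defines the stationary points. Section III states the model and the error bounds, Section IV applies them to cycle cutting, and Section V concludes. The proofs are in the Appendix.

**Notations:** Rows of matrices are written as column vectors. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for the entrywise product. Let $\Omega_i=\{j:(i,j)\in\Omega\}$. All limits are as $n\to\infty$. We write $a\ll b$ for $a/b\to0$, and w.h.p. for "with probability tending to one."

## II. Optimization Framework

We allow any $\alpha\ge0$, any positive edge weights, and any locally Lipschitz penalties. This includes every penalty admitted by [1, Assumption 1]. The quadratic, $\ell_1$, SCAD and MCP penalties are nondecreasing, whereas the M-type penalty of [1] is not. Recall that MCP equals $\gamma z-z^2/(2t)$ on $[0,\gamma t]$ and is constant afterwards.

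A pair $(X,Y)$ is a *stationary point* if there are vectors $\lambda_{ii'}=-\lambda_{i'i}$ on the edges of $\mathcal G_X$ such that
$$\sum_{j\in\Omega_i}(M_{ij}-x_i^Ty_j)\,y_j=\alpha x_i+\sum_{i'\sim i}\lambda_{ii'}\qquad\text{for all }i,\tag{3}$$
and the symmetric condition holds for $Y$. Here $\lambda_{ii'}$ is a Clarke subgradient of $w_{ii'}p(\|\cdot\|,\gamma_X)$ at $x_i-x_{i'}$. The definition covers all local and global minimizers. Applied to the forests produced by Step 1, it also covers the limits of LLFMC in [1, Theorems 1 and 2].

We use only one property of the subgradients:
$$x_i\ne x_{i'}\quad\Longrightarrow\quad\lambda_{ii'}=\omega_{ii'}(x_i-x_{i'})\ \text{ for some }\omega_{ii'}\in\mathbb R,\tag{4}$$
with $\omega_{ii'}\ge0$ when the penalty is nondecreasing. Our lower bounds therefore allow a different penalty on every edge.

## III. Statistical Properties

### A. Subgroup-based Model

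The rows are divided into $k$ subgroups of size $n/k$, and so are the columns. Draw independent centers $\mu_1,\dots,\mu_k,\nu_1,\dots,\nu_k\sim\mathcal N(0,I_d)$. Set $x_i^*=\mu_l$ for the rows of subgroup $l$, set $y_j^*=\nu_l$ for the columns of subgroup $l$, and let $M^*=X^*Y^{*T}$.

As in [1], $M=M^*+N$, where $N$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$. Each entry is observed independently with probability $\rho=s/n^2$. We measure the error by
$$\mathrm{MSE}=n^{-2}\|XY^T-M^*\|_F^2 .$$
Let $D\ge1$ be a bound on the degrees of the graphs. All parameters may depend on $n$.

**Assumption 1.**
$$\log n\ll d\ll k\ll n,\qquad s/n\gg d^2+\sigma^2(d^2+D).\tag{5}$$

In this range $kd+n\log n\ll nd$, so the subgroups offer a large potential gain. The assumption permits a polylogarithmic number of samples per row. When the noise is small enough, it permits $D=n$, and hence all graphs.

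### B. Estimation Error Bounds

Call a piece *simple* if no two of the edges leaving it end in the same subgroup. Let $K^\circ$ be the number of simple pieces. The following theorem is proved in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\delta>0$. W.h.p., the following statements hold simultaneously for all graphs of maximum degree at most $D$, all weights, all $\alpha\ge0$, all penalties, and all stationary points.*

*(a) If the penalties are nondecreasing, then*
$$\mathrm{MSE}\ \ge\ \frac{\sigma^2d}{s}\,(K-\delta n).\tag{6}$$

*(b) If $D$ is a constant, then for arbitrary penalties*
$$\mathrm{MSE}\ \ge\ \frac{\sigma^2d}{s}\,(K^\circ-\delta n).\tag{7}$$

Because the statement is simultaneous, it applies to graphs computed from the data, including the adaptive nearest-neighbor graphs of [1] whenever they obey the degree bound.

For the matching upper bound we also assume
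$$\sigma^2d\ll\rho^2n.\tag{8}$$
This follows from (5) when the sample rate $\rho$ is bounded away from zero. The proof of the next theorem is in Appendix B.

**Theorem 2.** *Suppose Assumption 1 and (8) hold, and let $0\le\alpha\le\sigma\sqrt{\rho/n}$. W.h.p., the following holds for every pair of weighted graphs, with no restriction on degrees. If $\gamma$ is large enough and then $t$ is small enough, problem (2) with MCP has a local minimizer satisfying*
$$\mathrm{MSE}\ \le\ (1+o(1))\,\frac{\sigma^2}{s}\Big(\sqrt{Kd}+3\sqrt{n\log n}\Big)^2.\tag{9}$$
*For graphs fixed in advance, the bound improves to $(1+o(1))\sigma^2Kd/s$.*

With empty graphs we have $K=2n$, and the two theorems give the error $\mathrm{MSE}_0=2\sigma^2nd/s$. This agrees with the known sharp error of ordinary matrix completion [12]. For all graphs of degree at most $D$, they give
$$\inf\ \frac{\mathrm{MSE}}{\mathrm{MSE}_0}=\frac{K}{2n}+o(1),\tag{10}$$
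where the infimum is over nondecreasing penalties, tuning parameters and stationary points.

As an illustration, join each pair within a subgroup independently with probability $ck/n$, for a constant $c$. Add arbitrary wrong edges, subject to the degree bound. The expected number of components of $G(m,c/m)$ is $(\varphi(c)+o(1))m$ [13], where
$$\varphi(c)=\sum_{j\ge1}\frac{j^{j-2}}{j!}c^{j-1}e^{-cj}.$$
The $k$ subgroups are independent, so the ratio (10) converges in probability to $\varphi(c)$.

### C. Sharpness of the Conditions

Neither the degree bound nor monotonicity can be removed from Theorem 1(a), as we prove in Appendix C.

**Proposition 1.** *Suppose (8) holds, and (5) holds with $D=1$. In each case below there are graphs with no right edge, so that $K=2n$, for which w.h.p. some local minimizer of (2) has $\mathrm{MSE}=o(\mathrm{MSE}_0)$.*

*(i) We have $n/k\gg s/(n\sigma^2)$, the graphs are forests of maximum degree less than $n/k$, and the penalty is MCP.*

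*(ii) The graphs have maximum degree $2d$, and the penalty is a nonmonotone function that depends on the centers and satisfies [1, Assumption 1].*

Part (i) shows that the degree threshold $s/(n\sigma^2)$ in (5) has the correct order.

## IV. The Cost of Cutting Cycles

In a forest, each wrong edge creates one additional piece. Hence, after Step 1,
$$K=\#\{\text{trees}\}+\#\{\text{wrong edges retained}\}.\tag{11}$$
In the setting of Theorem 1(a), LLFMC can therefore reach error $o(\mathrm{MSE}_0)$ only if all but $o(n)$ of the retained edges are already right. A graph with cycles can tolerate many wrong edges, since other paths keep its subgroups connected.

A *cutting rule* is any procedure that maps a weighted graph to an acyclic subgraph, possibly using independent randomness. Step 1 of LLFMC is one such rule. The examples below use unit weights and the same construction on rows and columns. The corollaries are proved in Appendix D.

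**Accurate side information.** Fix $\beta\in(0,1/2]$. Let the graph consist of $k$ disjoint cliques of size $n/k$. In clique $l$, a uniformly random set of $\lfloor\beta n/k\rfloor$ vertices belongs to subgroup $l+1$ modulo $k$. The other vertices belong to subgroup $l$. The fraction of wrong edges tends to $2\beta(1-\beta)$.

**Corollary 1.** *Suppose (8) holds, and (5) holds with $D=n/k$. W.h.p., the uncut problem with MCP has a local minimizer with*
$$\mathrm{MSE}\le(4+o(1))\,\sigma^2kd/s.$$
*For any cutting rule, w.h.p. every stationary point of the cut problem, for every nondecreasing penalty and every tuning, has*
$$\mathrm{MSE}\ge(4\beta(1-\beta)-o(1))\,\sigma^2nd/s.$$

For instance, take $\beta=0.005$, $\rho=0.3$, $d\asymp\log^3n$, $k\asymp\log^4n$ and $\sigma^2=d$. The noise then has the same variance as the entries of $M^*$, and more than 99% of the edges are right. Step 1 multiplies the best attainable error by a factor of order at least $n/\log^4n$.

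This loss is not information-theoretic. Without any graph, the estimator of [6, Theorem 3.1] has error $O((\|M^*\|_\infty^2+\sigma^2)(k^2+n\log k)/s)$, which is $o(\mathrm{MSE}_0)$ for these parameters.

**Arbitrary penalties.** Fix an integer $q$ dividing both $k$ and $n/k$. Let the graph consist of disjoint cliques of size $q^2$. Each clique contains $q$ vertices from each of $q$ distinct subgroups, placed uniformly at random.

**Corollary 2.** *Suppose (8) holds, and (5) holds with $D=q^2$. W.h.p., the uncut problem with MCP has a local minimizer with $\mathrm{MSE}\le(1/q+o(1))\,\mathrm{MSE}_0$. For any cutting rule, w.h.p. every stationary point of the cut problem, for every penalty and every tuning, has*
$$\mathrm{MSE}\ge(1-Cq^{-1/3})\,\mathrm{MSE}_0,$$
*where $C$ is an absolute constant.*

For large $q$, the uncut graph removes almost all of the error. After cutting, almost all of it remains for every penalty in the framework of [1], including the M-type penalty.

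## V. Conclusions

We determined, to first order, the smallest error that a stationary point of (2) can have under nondecreasing pairwise penalties. It depends only on the number of pieces. The statistical gain in [1] thus does not extend to LLFMC unless the forests supplied to Step 2 are almost free of wrong edges. This motivates convergence results that allow nonunique multipliers, such as [14], since cycles are the source of that nonuniqueness.

Our results concern square matrices, equal subgroup sizes, Gaussian centers, and factors whose width is the true rank. Theorem 2 shows that a good local minimizer exists. It does not show that a particular algorithm finds it.

## Appendix

Throughout, write $\Psi=\Psi_\Omega$, $Z_{ij}=\mathbf 1\{(i,j)\in\Omega\}-\rho$, and $\varepsilon=\sigma/\sqrt{\rho n}$. Then $\sigma^2/s=\varepsilon^2/n$, and (5) gives
$$\rho n\gg d^2,\qquad \varepsilon d\to0,\qquad \varepsilon^2D\to0 .$$
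All $o(\cdot)$ and $O(\cdot)$ terms are uniform over graphs, penalties and stationary points. We use four standard facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- **(F2)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [15].
- **(F3)** Suppose a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, has mean $I$. For $u\le1$, it is within $u$ of $I$ except with probability $2de^{-u^2/(3R)}$ [16].
- **(F4)** Suppose an $n\times n$ matrix has independent centered entries, either all bounded by one or all Gaussian with variance at most one. If the variances in each row and column sum to at most $v$, its norm is $O(\sqrt v+\sqrt{\log n})$ w.h.p. [17].

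### A. Proof of Theorem 1

We first establish four lemmas. Each also holds with rows and columns exchanged.

**Lemma 1 (Sampling).** *W.h.p., $\max_i\|x_i^*\|^2\le2d$, $X^{*T}X^*=n(I+o(1))$, and $\max_i|\Omega_i|\le2\rho n$. Moreover, uniformly in $i$,*
$$\Sigma_i:=\frac1{\rho n}\sum_{j\in\Omega_i}y_j^*y_j^{*T}=I+o(1),\qquad\|Z\|=O(\sqrt{\rho n}),\qquad\|\Psi N\|=O(\sigma\sqrt{\rho n}).$$

*Proof.* The first three claims follow from (F1) with $d\gg\log n$, from (F2) with $k\gg d$, and from the scalar Chernoff bound. For $\Sigma_i$, condition on the centers and normalize by the mean $Y^{*T}Y^*/n$. Then apply (F3) with $R=O(d/(\rho n))=o(1/\log n)$, followed by a union bound. The last two claims follow from (F4), conditioning on $\Omega$ for the second. ∎

Define $g_i$ by
$$\frac1{\rho n}\sum_{j\in\Omega_i}N_{ij}y_j^*=\varepsilon\,\Sigma_i^{1/2}g_i .$$
Given $\Omega$ and the centers, the matrix $G$ with rows $g_i$ is standard Gaussian. Let $P_*$ project onto the column space of $X^*$. For a family $\mathcal C$ of disjoint nonempty subsets of $[n]$, let $\Pi_{\mathcal C}$ project onto the span of their indicator vectors.

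**Lemma 2 (Uniform noise bounds).** *W.h.p., $\max_i\|g_i\|^2\le2d$ and $\|G\|^2\le2n$. Moreover, uniformly over all $\mathcal C$ and all $v_1,\dots,v_k$ in the unit ball,*
$$\|\Pi_{\mathcal C}G\|_F^2=|\mathcal C|d+o(nd),\qquad\|P_*\Pi_{\mathcal C}G\|_F^2=o(nd),\qquad\sum_i\max_l\langle g_i,v_l\rangle^2=o(nd).$$

*Proof.* The first two claims follow from (F1) and (F2).

The norms $\|\Pi_{\mathcal C}G\|_F$ and $\|P_*\Pi_{\mathcal C}G\|_F$ are 1-Lipschitz in $G$. Their second moments are $|\mathcal C|d$ and at most $d^2$, respectively.

For a map $\phi:[n]\to[k]$, let $G_l$ consist of the rows indexed by $\phi^{-1}(l)$. The last sum in the lemma is at most $\max_\phi\sum_l\|G_l\|^2$. For fixed $\phi$, the function $(\sum_l\|G_l\|^2)^{1/2}$ is 1-Lipschitz, and by (F2) its second moment is $O(n+kd)=o(nd)$.

There are at most $(n+1)^n$ families and $k^n$ maps. By (F1) and a union bound, all these functions are within $O(\sqrt{n\log n})=o(\sqrt{nd})$ of their means. ∎

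The next lemma handles ill-conditioned factorizations. It shows that a projection of rank proportional to $d$ can collapse only a few centers.

**Lemma 3 (Projected centers).** *Fix $\delta\in(0,1)$ and an integer $L\ge2$, and let $h=\lceil\delta d\rceil$. W.h.p., for every orthogonal projection $P$ of rank $h$ there is a set $\mathcal B\subset[k]$ of size $O(d)$ such that:*

*(i) $\|P\sum_lc_l\mu_l\|\ge\frac14\sqrt h\,\|c\|$ whenever $c$ is supported on at most $L$ indices outside $\mathcal B$;*

*(ii) $\|P(\mu_l-\mu_{l'})\|\ge\frac18\sqrt h$ for all $l\notin\mathcal B$ and all $l'\ne l$.*

*Proof.* Let $\eta=\sqrt{\delta/(32L)}$. The $d\times h$ matrices with orthonormal columns have an $\eta$-net in operator norm of size at most $(3/\eta)^{dh}$. For an $L$-set $J\subset[k]$, let $\mu_J$ have columns $\mu_l$, $l\in J$. Call $J$ *bad* for a net point $U$ if $\sigma_{\min}(U^T\mu_J)<\sqrt h/2$.

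By (F2), this has probability at most $e^{-h/10}$ for large $n$, independently for disjoint sets. Put $m=\lceil40d\log(3/\eta)\rceil$. Since $L\log k\le h/20$ eventually, the probability that some net point has $m$ disjoint bad sets is at most
$$(3/\eta)^{dh}\,k^{Lm}e^{-mh/10}\le(3/\eta)^{-dh}\to0.$$

Given $P$, choose a net point within $\eta$ of an orthonormal basis of its range. Let $\mathcal B_0$ be the union of a maximal disjoint family of bad sets for that point. Then $|\mathcal B_0|\le Lm$. Since $\eta\|\mu_J\|\le\eta\sqrt{2Ld}\le\sqrt h/4$, part (i) holds for $\mathcal B_0$.

In particular, the projected centers outside $\mathcal B_0$ are at least $\sqrt{2h}/4$ apart. Each projected center in $\mathcal B_0$ is therefore within $\sqrt h/8$ of at most one of them. Adding those indices to $\mathcal B_0$ at most doubles its size and gives (ii). ∎

**Lemma 4 (Linearization).** *Work on the events of Lemmas 1 and 2. Let $H$ have rank at most $d$, and suppose $E=H-M^*$ satisfies $\|E\|_F\le4\varepsilon n\sqrt d$. Define*
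$$A=EY^*(Y^{*T}Y^*)^{-1},\quad X=X^*+A,\quad B^T=(X^TX)^{-1}X^T(E-AY^{*T}),\quad Y=Y^*+B,$$
*and denote the rows of $A$ and $B$ by $a_i$ and $b_j$. Then $H=XY^T$ has rank $d$, and*
$$B^TY^*=0,\qquad X^TX=n(I+o(1)),\qquad\|A\|_F,\ \|B\|_F\le(1+o(1))\|E\|_F/\sqrt n.\tag{12}$$
*The vectors $r_i=(\rho n)^{-1}\sum_{j\in\Omega_i}(M_{ij}-H_{ij})y_j$ satisfy*
$$\sum_{i:\ \|a_i\|\le\sqrt d}\|r_i-\varepsilon g_i+a_i\|=o(\varepsilon n\sqrt d),\tag{13}$$
$$\sum_i\langle r_i,x_i\rangle\le O(\varepsilon nd).\tag{14}$$

*Proof.* The bound on $A$ follows from Lemma 1. It gives $\|A\|=o(\sqrt n)$, and hence the formula for $X^TX$. Since $X=HY^*(Y^{*T}Y^*)^{-1}$ has rank $d$, its column space is that of $H$. Thus $XB^T=E-AY^{*T}=H-XY^{*T}$, which says that $H=XY^T$. The matrix $E-AY^{*T}$ is $E$ with its rows projected away from the column space of $Y^*$. This gives the rest of (12).

Let $\Gamma_i=\sum_{j\in\Omega_i}y_j^*b_j^T$. Because $Y^{*T}B=0$, we have $\Gamma_i=\sum_jZ_{ij}y_j^*b_j^T$. Therefore
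$$\sum_i\|\Gamma_i\|_F^2\le\|Z\|^2\sum_j\|y_j^*\|^2\|b_j\|^2=O(\rho nd)\,\|B\|_F^2.\tag{15}$$
Expanding $M_{ij}-H_{ij}=N_{ij}-a_i^Ty_j^*-x_i^Tb_j$ and $y_j=y_j^*+b_j$ gives
$$\begin{aligned}r_i-\varepsilon g_i+a_i={}&\big[\varepsilon(\Sigma_i^{1/2}-I)g_i-(\Sigma_i-I)a_i\big]+\frac1{\rho n}\sum_{j\in\Omega_i}N_{ij}b_j\\&-\frac{\Gamma_i^Ta_i+\Gamma_ix_i}{\rho n}-\frac1{\rho n}\sum_{j\in\Omega_i}b_jb_j^Tx_i .\end{aligned}$$
We have $\|A\|_F,\|B\|_F=O(\varepsilon\sqrt{nd})$, and $\|x_i\|\le3\sqrt d$ on the rows in (13). Sum the norm of each of the four terms over those rows, and divide by $\varepsilon n\sqrt d$.

- The first term gives $o(1)$, by Lemmas 1 and 2.
- The second gives $O(\varepsilon)$, by Cauchy–Schwarz and the bound on $\|\Psi N\|$.
- The third gives $O(d/\sqrt{\rho n})$, by Cauchy–Schwarz and (15).
- The fourth gives $O(\varepsilon d)$, because each column has at most $2\rho n$ observations.

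This proves (13).

For (14), drop a term $-\|\Psi E\|_F^2$ to obtain
$$\rho n\sum_i\langle r_i,x_i\rangle=\langle\Psi(N-E),H\rangle\le\|\Psi N\|\,\|H\|_*+\rho\|E\|_F\|M^*\|_F+\|E\|_*\|Z\circ M^*\|.$$
Here $\|H\|_*=O(nd)$, $\|M^*\|_F=O(n\sqrt d)$ and $\|E\|_*\le\sqrt{2d}\|E\|_F$. Schur's inequality for entrywise products gives
$$\|Z\circ M^*\|\le\|Z\|\max_i\|x_i^*\|\max_j\|y_j^*\|=O(d\sqrt{\rho n})=O(\rho n).$$
Each of the three terms is thus $O(\rho n\cdot\varepsilon nd)$. ∎

**Proof of Theorem 1.** We may assume $\delta<1$. Work on the events of Lemmas 1–3, taking $L=2$ in case (a) and $L=1+\lceil D/\delta\rceil$ in case (b).

Let $(\hat X,\hat Y)$ be stationary, and put $H=\hat X\hat Y^T$ and $E=H-M^*$. Since $K\le2n$, there is nothing to prove if $\|E\|_F^2>2\varepsilon^2n^2d$. Otherwise Lemma 4 applies. Let $K_x$ count the row pieces in case (a), and the simple row pieces in case (b). Define $K_y$ in the same way.

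*Step 1: Change of basis.* There is an invertible $T$ with $\hat X=XT$ and $\hat Y=YT^{-T}$. Let $\theta$ be the $h$-th largest eigenvalue of $TT^T$, and set $S=TT^T/\theta$. Let $P$ project onto the top $h$ eigenvectors of $S$, and let $Q=I-P$. Then
$$S\succeq P,\qquad\|Sv\|\ge\|Pv\|\ \text{ for all }v,\qquad\|QS\|\le1.$$
Multiply (3), written at $(\hat X,\hat Y)$, by $T/(\rho n)$. Rescale $\alpha$ and all $\omega_{ii'}$ by $\theta/(\rho n)$, keeping their names. We obtain
$$r_i=\alpha Sx_i+\sum_{i'\sim i}\tilde\lambda_{ii'},\tag{16}$$
where $\tilde\lambda_{ii'}=-\tilde\lambda_{i'i}$, and $\tilde\lambda_{ii'}=\omega_{ii'}S(x_i-x_{i'})$ whenever $x_i\ne x_{i'}$.

*Step 2: Discarding exceptional pieces.* Put $\kappa=(\varepsilon^2D)^{1/4}\to0$. Call row $i$ *displaced* if $\|a_i\|>\kappa\sqrt d$. By (12), there are $O(\varepsilon^2n/\kappa^2)$ displaced rows. Together with their neighbors, they number $O(\kappa^2n)=o(n)$.

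Take $\mathcal B$ from Lemma 3 for the projection $P$. Its subgroups contain $O(dn/k)=o(n)$ rows. Discard every piece that contains a displaced row, a neighbor of a displaced row, or a row whose subgroup is in $\mathcal B$.

In case (b), also discard the non-simple pieces, the $o(n)$ pieces adjacent to a row whose subgroup is in $\mathcal B$, and the at most $\delta n$ pieces with more than $1/\delta$ rows. In either case, the remaining family $\mathcal C_0$ has at least $K_x-\delta n-o(n)$ members.

For $C\in\mathcal C_0$, let $\partial C$ be the set of edges $(i,i')$ with $i\in C$ and $i'\notin C$. These edges are wrong, so Lemma 3(ii) gives
$$\|P(x_i-x_{i'})\|\ge\sqrt h/8-2\kappa\sqrt d\ge\sqrt h/9.\tag{17}$$
In particular, $x_i\ne x_{i'}$ on $\partial C$. When (16) is summed over $C$, the internal edges cancel, leaving
$$\sum_{i\in C}r_i=S\zeta_C,\qquad\zeta_C=\alpha\sum_{i\in C}x_i+\sum_{(i,i')\in\partial C}\omega_{ii'}(x_i-x_{i'}).\tag{18}$$
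The vector $\zeta_C$ is a linear combination of non-displaced rows. The absolute values of its coefficients sum to at most
$$\tau_C=\alpha|C|+2\sum_{\partial C}|\omega_{ii'}|.$$

*Step 3: Bounding the forces.* We claim that
$$\sum_{C\in\mathcal C_0}\tau_C\le\Lambda\varepsilon n\tag{19}$$
for a constant $\Lambda$ depending only on $\delta$ and $L$.

In case (a), take the inner product of (16) with $x_i$ and sum over all rows. Edges with $x_i=x_{i'}$ contribute zero, so
$$\sum_i\langle r_i,x_i\rangle=\alpha\sum_ix_i^TSx_i+\sum_{\{i,i'\}\in\mathcal G_X:\ x_i\ne x_{i'}}\omega_{ii'}(x_i-x_{i'})^TS(x_i-x_{i'}).$$
The left side is at most $O(\varepsilon nd)$ by (14), and every term on the right is nonnegative. The first term is at least $\alpha\|XP\|_F^2\ge\alpha nh/2$. By (17), an edge in some $\partial C$ contributes at least $\omega_{ii'}h/81$. Each edge borders at most two pieces and $h\ge\delta d$, so (19) follows.

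In case (b), replace each row in $\zeta_C$ by its true center. This changes $\zeta_C$ by at most $\kappa\sqrt d\,\tau_C$. The result is a combination $\sum_lc_l\mu_l$ of at most $L$ centers outside $\mathcal B$.

Because $C$ is simple, the coefficients $c_l$ are the numbers $-\omega_{ii'}$, one for each edge of $\partial C$, together with $\alpha|C|+\sum_{\partial C}\omega_{ii'}$. Hence $\|c\|_1\ge\tau_C/3$. By (18) and Lemma 3(i),
$$\sum_{i\in C}\|r_i\|\ge\|P\zeta_C\|\ge\tau_C\Big(\frac{\sqrt h}{12\sqrt L}-\kappa\sqrt d\Big).$$
By (12), (13) and Lemma 2, the left sides sum to $O(\varepsilon n\sqrt d)$. This proves (19) again.

*Step 4: The forces are nearly orthogonal to the noise.* Let $\mathcal C=\{C\in\mathcal C_0:\tau_C\le\Lambda\varepsilon/\delta\}$. By (19), this discards at most $\delta n$ further pieces. Let $\bar g_C$ be the average of $g_i$ over $C$. For $C\in\mathcal C$,
$$|\langle Q\bar g_C,S\zeta_C\rangle|\le\frac{\Lambda\varepsilon}{\delta}\Big(\max_l|\langle\bar g_C,QS\mu_l\rangle|+\sqrt2\,\kappa d\Big).$$
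The vectors $QS\mu_l$ have norm at most $\sqrt{2d}$. The last bound in Lemma 2 and Cauchy–Schwarz therefore give
$$\sum_{C\in\mathcal C}\max_l|\langle\bar g_C,QS\mu_l\rangle|\le\sum_i\max_l|\langle g_i,QS\mu_l\rangle|=o(nd).$$

Set $V_x=\Pi_{\mathcal C}GQ$. Its row $v_i$ equals $Q\bar g_C$ for $i\in C\in\mathcal C$, and is zero otherwise. The last two displays and (18) show that $\sum_i\langle v_i,r_i\rangle=o(\varepsilon nd)$. Since $\|v_i\|\le\sqrt{2d}$ and $\langle V_x,G\rangle=\|V_x\|_F^2$, (13) yields
$$\langle V_x,A\rangle=\varepsilon\|V_x\|_F^2+o(\varepsilon nd).\tag{20}$$
Lemma 2 also gives
$$\|V_x\|_F^2\ge\|\Pi_{\mathcal C}G\|_F^2-h\|G\|^2\ge\big(K_x-4\delta n-o(n)\big)d.\tag{21}$$

*Step 5: Combining rows and columns.* Let $W_x=nV_x(Y^{*T}Y^*)^{-1}Y^{*T}$. Then
$$\langle E,W_x\rangle=n\langle A,V_x\rangle,\qquad\|W_x\|_F^2=(1+o(1))\,n\|V_x\|_F^2=O(n^2d).$$
Lemma 2 gives $\|P_*W_x\|_F^2=o(n^2d)$.

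Apply Steps 1–4 to the transposed problem to obtain $V_y$, and set $W_y=nX^*(X^{*T}X^*)^{-1}V_y^T$. Since $W_y=P_*W_y$, we have $\langle W_x,W_y\rangle=o(n^2d)$. Using (20), (21) and their column versions,
$$\begin{aligned}\|E\|_F^2&\ge2\varepsilon\langle E,W_x+W_y\rangle-\varepsilon^2\|W_x+W_y\|_F^2\\&=\varepsilon^2n\big(\|V_x\|_F^2+\|V_y\|_F^2\big)-o(\varepsilon^2n^2d)\\&\ge\varepsilon^2nd\,(K_x+K_y-9\delta n).\end{aligned}$$
Divide by $n^2$ and replace $\delta$ by $\delta/9$. This proves (6) and (7). ∎

### B. Proof of Theorem 2

Let $\mathcal T$ be the space of matrices $AY^{*T}+X^*B^T$ in which the rows of $A$ and $B$ are constant on pieces. Its dimension is at most $Kd$. Let $\sigma\chi$ be the norm of the projection of $N$ onto $\Psi(\mathcal T)$.

For fixed graphs, (F1) gives $\chi\le(1+o(1))\sqrt{Kd}$ w.h.p. A union bound over at most $n^{2n}$ pairs of partitions gives $\chi\le\sqrt{Kd}+3\sqrt{n\log n}$ for all graphs. It therefore suffices to construct a local minimizer with $\mathrm{MSE}\le(1+o(1))\sigma^2(\chi+1)^2/s$.

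*Local estimates.* Let $\mathcal H$ be the compact set of matrices $H$ of rank at most $d$ that are constant on products of pieces and satisfy $\|H-M^*\|_F\le4\varepsilon n\sqrt d$. For $H\in\mathcal H$, the matrices $A,B$ of Lemma 4 have rows constant on pieces. Write
$$E=H-M^*=E_1+E_2,\qquad E_1=AY^{*T}+X^*B^T\in\mathcal T,\qquad E_2=AB^T.$$
Condition (8) says that $\varepsilon^2d\ll\rho$. So (12) gives $\|E_2\|_*\le2\|E\|_F^2/n=o(\sqrt\rho)\|E\|_F$.

The cross term in $\|\Psi E_1\|_F^2$ is $2\sum_ia_i^T\Gamma_ix_i^*$, which is $o(\rho n)\|A\|_F\|B\|_F$ by (15). Lemma 1 handles the other two terms. The cross term in $\|E_1\|_F^2$ vanishes because $B^TY^*=0$. Consequently,
$$\begin{aligned}&\|\Psi E_1\|_F=(1+o(1))\sqrt\rho\,\|E\|_F,&&\|\Psi E_2\|_F=o(\sqrt\rho)\|E\|_F,\\&|\langle\Psi N,E_1\rangle|\le\sigma\chi\|\Psi E_1\|_F,&&|\langle\Psi N,E_2\rangle|=O(\varepsilon\rho)\|E\|_F^2.\end{aligned}\tag{22}$$

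*The fused estimator.* Let $H$ minimize $\frac12\|\Psi(M-H)\|_F^2+\alpha\|H\|_*$ over $\mathcal H$. The second term is $\sigma\sqrt\rho$-Lipschitz in the Frobenius norm. Comparing $H$ with $M^*$ and using (22) gives
$$\|E\|_F\le(2+o(1))\,\sigma(\chi+1)/\sqrt\rho\le(2\sqrt2+o(1))\,\varepsilon n\sqrt d.$$
The norm constraint in $\mathcal H$ is thus inactive.

The curve $u\mapsto(X^*+uA)(Y^*+uB)^T$ stays in $\mathcal H$ near $u=1$, where its derivative is $E_1+2E_2$. Minimality implies
$$|\langle\Psi(E-N),E_1+2E_2\rangle|\le\sigma\sqrt\rho\,\|E_1+2E_2\|_F.$$
By (22), $\|E\|_F\le(1+o(1))\sigma(\chi+1)/\sqrt\rho$. This is the required error bound.

*Local minimality.* Let $(\hat X,\hat Y)$ be the balanced factorization of $H$ given by its singular value decomposition. It lies in the subspace $\mathcal F$ of pairs whose rows are constant on pieces. We always have $\|XY^T\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$, with equality at $(\hat X,\hat Y)$. So this pair is a local minimizer of $f$ on $\mathcal F$. Since $f$ is locally Lipschitz, there is a constant $C_1$ such that, near $(\hat X,\hat Y)$,
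$$f(X,Y)\ge f(\hat X,\hat Y)-C_1\operatorname{dist}\big((X,Y),\mathcal F\big).\tag{23}$$

Pieces are connected by right edges. The distance in (23) is therefore at most a constant times the total length of those edges. MCP is at least $\gamma z/2$ on $[0,\gamma t]$, so for large $\gamma$ the right edges locally outweigh the last term of (23).

Now choose $t$ so that $\gamma t$ is less than every nonzero edge length at $(\hat X,\hat Y)$. The penalty on each wrong edge is then either locally constant or at its minimum. Hence $(\hat X,\hat Y)$ is a local minimizer of (2). ∎

### C. Proof of Proposition 1

*(i)* Choose one hub in each subgroup. Join the hub of subgroup $l$ to all non-hub vertices of subgroup $l+1$ modulo $k$. Do this for both rows and columns. All edges are wrong.

Now reassign each hub to the next subgroup, and let $\tilde M$ be the resulting signal matrix. It follows the model of Section III-A, and under the new labels there are $2k$ pieces. The difference $\Delta=M^*-\tilde M$ has at most $2kn$ nonzero entries, each with second moment at most $4d$. The hypothesis says that $k\ll\varepsilon^2n$, so Markov's inequality gives, w.h.p.,
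$$\|\Delta\|_F^2=o(\varepsilon^2n^2d),\qquad\|\Psi\Delta\|_F^2=o(\sigma^2nd).$$

Repeat Appendix B with signal $\tilde M$ and noise $N+\Delta$. By Cauchy–Schwarz, the terms involving $\Delta$ only increase $\chi$ by $(1+o(1))\|\Psi\Delta\|_F/\sigma=o(\sqrt{nd})$. We obtain a local minimizer with $\|H-\tilde M\|_F^2=o(\varepsilon^2n^2d)$. The triangle inequality gives $\mathrm{MSE}=o(\varepsilon^2d)=o(\mathrm{MSE}_0)$.

*(ii)* Order the vertices so that the subgroups repeat with period $k$, and join $i,i'$ when $0<|i-i'|\le d$. Since $k>d$, all edges are wrong.

Almost surely, any $d+1$ consecutive true features are affinely independent. The true configuration is thus built from a simplex by repeatedly attaching a vertex along $d$ independent directions. Hence the only infinitesimal motions that preserve all edge lengths are rigid motions.

Let $\mathcal F$ be the set of pairs $(X,Y)$ obtained from $X^*$ and $Y^*$ by separate rigid motions. By the inverse function theorem, near any point of $\mathcal F$, the distance to $\mathcal F$ is at most a constant times the total deviation of the edge lengths from their true values.

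Take $p(z,\gamma)=\gamma\,|\prod_\ell(z^2-\ell^2)|$, where $\ell$ ranges over the distinct true edge lengths. The function $p(\|\cdot\|,\gamma)$ is a maximum of two smooth functions, and its Hessian is positive semidefinite outside a ball. It therefore satisfies [1, Assumption 1].

Set $\alpha=\sigma^2/(nd)$. Minimize $f$ over the pairs in $\mathcal F$ with $\|XY^T-M^*\|_F\le4\varepsilon n\sqrt d$. These pairs are constant on subgroups, so (22) applies with $\chi^2=O(kd)$. Comparison with $(X^*,Y^*)$ gives $\rho\|E\|_F^2=O(\sigma^2kd)$. Thus $\mathrm{MSE}=o(\mathrm{MSE}_0)$, the norm constraint is inactive, and (23) holds. The roots of the polynomial defining $p$ are simple, so for large $\gamma$ the penalty locally outweighs the last term of (23). ∎

### D. Proof of Corollaries 1 and 2

The uncut graphs have $K=4k$ in Corollary 1 and $K=2n/q$ in Corollary 2. The upper bounds follow from Theorem 2.

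For the lower bounds, condition on the forests. A cutting rule sees only the graph, so the placements within the cliques remain uniform and independent. The number of cliques tends to infinity. By Hoeffding's inequality, the counts below are therefore within $o(n)$ of their means w.h.p.

In Corollary 1, a forest has fewer than $n$ edges, each of which is right with probability $1-2\beta(1-\beta)+o(1)$. Its number of pieces is $n$ minus its number of right edges. Thus $K\ge(4\beta(1-\beta)-o(1))n$, and Theorem 1(a) applies.

In Corollary 2, put $m=\lceil q^{1/3}\rceil$. At most $2n/m$ vertices of a forest have degree at least $m$. Two given vertices of a clique share a subgroup with probability $1/(q+1)$. So a vertex of degree less than $m$ and its neighbors lie in pairwise distinct subgroups with probability at least $1-m^2/(2q)$. In that event the vertex is a simple piece. Hence $K^\circ\ge2n(1-O(q^{-1/3}))$, and Theorem 1(b) with $\delta=q^{-1/3}$ completes the proof. ∎
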